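\documentclass[oneside]{amsart}
\usepackage{geometry,amssymb}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\newcommand{\bs}{\boldsymbol{\sigma}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\nh}{\mathbf{n}}
\newcommand{\Sp}{\mathbb{S}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cR}{\mathcal{R}_N}
\newcommand{\se}{\mathsf{e}}
\newcommand{\sg}{\mathsf{g}}
\newcommand{\sR}{\mathsf{R}}
\newcommand{\fm}{\mathfrak{m}}
\DeclareMathOperator{\tr}{tr}

\begin{document}
\title[Paths of critical points]{Paths of critical points and jumps of the
ground state in mixed spherical spin glasses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
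The critical points of a mixed spherical spin glass, on all spheres centered
at the origin, form a random curve. We ask where the arc through the ground
state leads, and how often the ground state changes arc as the radius varies.
For models that are 1-RSB at zero temperature and not marginal, the arc has an
explicit deterministic limit, valid until the bulk of the Hessian spectrum
reaches zero. Outward, this limit never turns back. Inward, under a
non-degeneracy assumption, it either reaches the origin or folds back as an
index-one saddle, which near the fold is an exact mountain pass. Under
Condition~M of Ben Arous, Subag and Zeitouni, which covers models close to
pure, we prove a law of large numbers for the number of jumps of the ground
state: it is asymptotic to $\sqrt N$ times an explicit integral over the radii.
\end{abstract}
\maketitle
\tableofcontents

\section{Introduction}

This paper concerns the way in which the critical points of a mixed spherical
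spin glass depend on the radius of the sphere. Let
$\nu(x)=\sum_{p\ge2}\gamma_p^2x^p$ have radius of convergence
$\bar Q\in(1,\infty]$. We assume throughout that $\nu(1)=1$ and that $\nu$ is
not a monomial. With independent standard Gaussian coefficients, set
\[
H(\bx)=\sum_{p\ge 2}\frac{\gamma_p}{N^{(p-1)/2}}\sum_{i_1,\dots,i_p=1}^N
J^{(p)}_{i_1,\dots,i_p}x_{i_1}\cdots x_{i_p},\qquad |\bx|^2<N\bar Q .
\]
Write $\langle\bx,\bx'\rangle=\bx\cdot\bx'/N$ and
$\Sp=\mathbb S^{N-1}(\sqrt N)$, so that
$\E H(\bx)H(\bx')=N\nu(\langle\bx,\bx'\rangle)$. Since $H$ and $-H$ have the
same law, we work with maxima, and a \emph{ground state} is a global maximizer.
A \emph{$q$-critical point} is a critical point of $H$ restricted to $q\Sp$.
Together these points form the set
\[
\Gamma_N=\{\bx\ne0:\ \nabla H(\bx)=\lambda\bx\text{ for some }\lambda\in\mathbb R\}.
\]
For $\bx\in\Gamma_N$, minus the spherical Hessian is
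$A(\bx)=(\lambda I-\nabla^2H(\bx))|_{\bx^\perp}$.

Ben Arous, Subag and Zeitouni \cite{BSZ} showed, under their Condition~M, that
at large inverse temperature $\beta$ the Gibbs measure is carried by bands
around the highest $q_\star(\beta)$-critical points. A change of temperature is
thus a change of radius. Two steps of their proof point in opposite directions.
Every high local maximum lies on a short smooth path in $\Gamma_N$
\cite[Proposition 38]{BSZ}, and yet the highest points on two different spheres
are nearly orthogonal \cite[Corollary 11]{BSZ}. The ground state must therefore
keep abandoning its path for another one.

We ask what this looks like globally. \emph{Where does the path of the ground
state lead, and how many times does the ground state change path?} For a pure
model the paths are rays and there is never a change. For mixed models we find
that a path remains a local maximum over a macroscopic range of radii, while
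the ground state changes path order $\sqrt N$ times.

\subsection{Main results}
Set
\[
\phi(x)=\frac{\nu'(x)}{\nu'(1)},\qquad n(x)=\frac{x\nu''(x)}{\nu'(x)},\qquad
\alpha^2=\nu''(1)+\nu'(1)-\nu'(1)^2>0 .
\]
Let $\theta\in(0,1)$ be the unique solution of
\begin{equation}\label{eq:theta}
\Lambda(\theta):=\frac{\theta(\log(1/\theta)-1+\theta)}{(1-\theta)^2}
=\int_0^1\psi(x)\,dx=\frac1{\nu'(1)},\qquad
\psi(x):=\frac{\theta x}{1-(1-\theta)x},
\end{equation}
and define
\begin{equation}\label{eq:const}
\chi=\sqrt{\frac{\theta}{\nu'(1)}},\quad y=\chi\frac{1-\theta}{\theta},\quad
E_0=y+\chi\nu'(1),\quad\lambda_0=\frac1\chi+\chi\nu''(1),\quad
\frac1v=\frac1{\alpha^2}+\frac{\chi^2}{1-\theta n(1)} .
\end{equation}

\noindent\textbf{Condition S.} We have $\theta n(1)<1$, and
$N^{-1}\max_\Sp H\to E_0$ in probability.

\smallskip
The first requirement says that the ground state is not marginal. The second
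says that the model is 1-RSB at zero temperature. By
\cite[Theorems 1 and 2]{CS}, it is equivalent to
\begin{equation}\label{eq:obstacle}
\int_0^r(\phi-\psi)\le0\quad\text{for all }r\in[0,1].
\end{equation}
Condition~M of \cite{BSZ} requires that $\nu$ be pure-like, and that the
annealed complexity of pairs of critical points at the ground state level have
its unique maximum at overlap zero, with negative second derivative. It is an
open condition, and it holds for mixtures close to $x^p$, $p\ge3$
\cite[Propositions 31 and 32]{BSZ}. It implies Condition~S
(Lemma~\ref{lem:Theta}).

Assume Condition S. The limit of the path is described by the equation
\begin{equation}\label{eq:curve}
\frac{Q}{a^2}-1=\theta\Big(\frac{\phi(Q)}{\phi(a)^2}-1\Big),
\end{equation}
in which $Q$ is the squared radius and $a$ is the inner product with the ground
state. Put $\kappa=\chi a/\phi(a)$ and $\rho=\kappa^2\nu''(Q)$. Let $Q(a)$ be
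the analytic solution with $Q(1)=1$, continued to the maximal interval
$(a_-,a_+)\subset(0,\infty)$ on which $0<Q<\bar Q$ and $\rho<1$. Along it, set
\[
\se(a)=y\nu(a)+\chi a\nu'(a)+\frac{Q(a)-a^2}{\kappa},\qquad
\sg(a)=\frac{(1-\sqrt\rho)^2}{\kappa}.
\]

\begin{thm}[The arc through the ground state]\label{thm:arc}
Assume Condition S. Let $J\subset(a_-,a_+)$ be a compact interval with $1$ in
its interior, and let $\epsilon>0$. There are $\eta,c>0$ such that for large
$N$, with probability at least $1-e^{-cN}$, the following holds for every
critical point $\bs\in\Sp$ with $H(\bs)\ge N(E_0-\eta)$. There is a smooth arc
$(\bx_a)_{a\in J}$ in $\Gamma_N$, whose interior is open in $\Gamma_N$, with
$\bx_1=\bs$ and $\langle\bx_a,\bs\rangle=a$. Writing
$Q_N(a)=\langle\bx_a,\bx_a\rangle$, for all $a\in J$:
\begin{enumerate}
\item $|Q_N(a)-Q(a)|+|Q_N'(a)-Q'(a)|+|H(\bx_a)/N-\se(a)|\le\epsilon$;
\item the second smallest eigenvalue of $A(\bx_a)$ is within $\epsilon$ of
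$\sg(a)$;
\item $A(\bx_a)$ is positive definite if $Q_N'(a)>0$, and has exactly one
negative eigenvalue if $Q_N'(a)<0$.
\end{enumerate}
\end{thm}

A local maximum on the arc can thus lose stability in two ways. The bulk of the
spectrum may reach zero ($\rho\to1$), or a single eigenvalue may cross zero at
a \emph{fold}, where $Q'$ changes sign. The next theorem shows that the
direction of travel decides which of the two is possible. Let $\phi_j$ be the
coefficient of $x^j$ in $\phi$, let $d_0$ be the least $j$ with $\phi_j>0$, and
set
\[
\omega(j)=\theta(1-\theta)^{j-1}\Big/\max_{0\le s\le1}s(1-s)^{j-1}.
\]

\begin{thm}[The two directions]\label{thm:shape}
Assume Condition S.
\begin{enumerate}
\item Outward there is no fold: on $[1,a_+)$ we have $Q'>0$, and $\rho$
increases. As $a\uparrow a_+$, either $Q\uparrow\bar Q$, or
$Q\uparrow q_+^2<\bar Q$ and $\rho\uparrow1$.
\item Suppose that the zeros of $\phi-\psi$ in $[0,1)$ are simple. Then either
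$Q$ has a local minimum in $(a_-,1)$, or the curve reaches the origin, meaning
that $a_-=0$ and $Q$ increases on $(0,1]$ from $Q(0+)=0$. The latter requires
$\phi_{d_0}\ge\omega(d_0)$, and is impossible if $\gamma_2>0$.
\item Suppose that $\phi$ is a polynomial of degree $d$. Then $Q\uparrow\infty$
if and only if $d\theta<1$ and $\phi_d\ge\omega(d)$. If $d\theta<1$ and
$\phi_{d_0}\ge\omega(d)$, the curve reaches the origin with $Q'>0$ throughout.
\end{enumerate}
\end{thm}

For example, $\nu=(x^p+x^{p+1})/2$, $p\ge3$, satisfies the assumptions of all
three parts (Remark~\ref{rem:example}). For $p=3$ the path folds on the way in
and becomes marginal on the way out; numerically, this happens at radii $0.43$
and $1.9$. For large $p$ it consists of local maxima all the way from the
origin to infinity.

At a fold the path really ends, and its partner is the way out of its valley.

\begin{cor}[Folds and barriers]\label{cor:fold}
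Assume Condition S, and suppose that $Q$ has a local minimum in $(a_-,1)$. Let
$a_f$ be the largest one, and $q_-=Q(a_f)^{1/2}$. Fix $\epsilon\in(0,q_-)$ and
$q>q_-$ close enough to $q_-$, and let $a'<a_f<a''$ be the two nearby solutions
of $Q(a)=q^2$. With probability tending to one:
\begin{enumerate}
\item No continuous path $(\bs_r)_{r\in[q_--\epsilon,1]}$ of $r$-critical
points ends at a ground state on $\Sp$.
\item The arc through such a ground state meets $q\Sp$ in a local maximum
$\bx''$ and an index-one saddle $\bx'$, with
$H(\bx'')-H(\bx')=N(\se(a'')-\se(a')+o(1))$ and $\se(a'')>\se(a')$. Among paths
in $q\Sp$ from $\bx''$ to a higher point, the largest possible minimum of $H$
is exactly $H(\bx')$.
\end{enumerate}
\end{cor}

We now count the changes of path. If $\nu$ is even, we identify antipodal
points in all counts. Say that the ground state \emph{jumps} at $q$ unless the
set of maximizers of $\bs\mapsto H(q'\bs)$ on $\Sp$ converges to a single point
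as $q'\to q$, $q'\neq q$. Let $K_N(I)$ be the number of jumps in the interior
of an interval $I$, and let $\nu_q(x)=\nu(q^2x)/\nu(q^2)$.

\begin{thm}[The number of jumps]\label{thm:jumps}
Let $I\subset(0,\bar Q^{1/2})$ be a compact interval such that $\nu_q$
satisfies Condition~M for all $q\in I$. Then, in probability,
\[
\lim_{N\to\infty}\frac{K_N(I)}{\sqrt N}
=\int_I y(\nu_q)\sqrt{\frac{v(\nu_q)}{\pi}}\,\frac{dq}{q}.
\]
\end{thm}

If $\nu$ satisfies Condition M, the theorem applies to every short interval
around $1$, and so to the radii $q_\star(\beta)$ for large $\beta$. The
orthogonality proved in \cite{BSZ} yields only $K_N(I)\to\infty$.

It is remarked in \cite{BSZ} that the centers of the bands lie near local
extrema on $\Sp$ whose energy is not optimal. We can now identify that energy.

\begin{cor}[The valleys of the Gibbs measure]\label{cor:gibbs}
Assume Condition M and let $\beta$ be large. With probability tending to one,
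each of the band centers of \cite[Theorem 2]{BSZ} is joined by a path of local
maxima to a local maximum on $\Sp$ of energy $N(E_0-\Delta_\beta+o(1))$. Here
$\Delta_\beta>0$ is deterministic, and $\beta^2\Delta_\beta\to yv\chi^2/8$ as
$\beta\to\infty$.
\end{cor}

Two matters are left open. We show that the spectral gap closes as the radius
approaches $q_+$, but not that the path ends there. Also,
Theorem~\ref{thm:jumps} counts changes of the highest $q$-critical point, and
makes no claim about the state of largest Gibbs weight.

\subsection{Earlier work}
Barrat, Franz and Parisi \cite{BFP}, and later Sun et al.\ \cite{Sun}, followed
metastable states in temperature by the replica method. Equation
\eqref{eq:curve} is a zero temperature counterpart of their replica symmetric
equations. In the $3+4$ model they observed that states disappear on heating
and may split on cooling, which anticipates Theorem~\ref{thm:shape}. Stationary
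points near a given minimum are studied non-rigorously in \cite{RBC,KD}. On the
rigorous side, Dembo and Subag obtained a formula for the Franz--Parisi
potential \cite{DS1} and the dynamics from a Gibbs sample \cite{DS2}, and Xu
and Yang \cite{XY} described the Hessian at the ground state. To our knowledge,
the exact critical points had been followed in the radius only over the short
range of \cite{BSZ}.

Level crossings on the scale $N^{-1/2}$ belong to the physical picture of chaos
\cite{KM,RY,LMW}. For pure models, the Poisson statistics of the highest
critical values are due to Subag and Zeitouni \cite{SZ}. We know of no earlier
proof of the order of the number of crossings in a spherical model.

\section{Outline of proofs}

\subsection{Reduction to two variables}
As in \cite{BSZ}, we condition on a high critical point $\nh$ and restrict $H$
to the sections on which $\langle\bx,\nh\rangle=a$ and $\langle\bx,\bx\rangle=Q$.
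Off the unit sphere such a section carries an external field. When the field is
strong enough, the section has a single local maximum, by the topological
trivialization of \cite{Fy,BCNS}. Its value $NF_N(a,Q)$ is then smooth, with an
explicit limit, and the arc is the plane curve $\partial_aF_N=0$. This
description remains valid through a fold. Continuation of well-conditioned
critical points is also used in \cite{HS}.

\subsection{Resampling one maximum}
The energies of the highest paths differ by $O(1)$, and their derivatives in
the radius differ by $O(\sqrt N)$. This explains the scale in
Theorem~\ref{thm:jumps}. To find the constant, we resample the energy and the
radial derivative of one maximum under the Kac--Rice measure. The other maxima
have overlap about $N^{-1/2}$ with it, so they hardly move. It follows that the
resampled energy is exponential above its competitors, and that the derivative
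is Gaussian. This is an approximate form of the Mecke equation for a Poisson
process. It needs moment estimates only up to powers of $N$.

Below, $c,C>0$ do not depend on $N$ and may change from line to line. The event
$\cR$ of bounded derivatives and three standard lemmas are in the Appendix.
Results of \cite{BSZ} are numbered as in the arXiv version.

\section{Critical points: notation and first moment}

Attach to a critical point $\bs\in\Sp$ the values $u=H(\bs)/N$ and
$\lambda=\langle\bs,\nabla H(\bs)\rangle$. Let $\Omega$ be the logarithmic
potential of the semicircle law on $[-2,2]$. It is even and $C^1$, it equals
$\ell^2/4-1/2$ on $[-2,2]$, and $\Omega(z+1/z)=z^2/2-\log z$,
$\Omega'(z+1/z)=z$ for $0<z\le1$. With $\ell=\lambda/\sqrt{\nu''(1)}$, set
\[
\Theta(u,\lambda)=\frac12+\frac12\log n(1)
-\frac12(u,\lambda)\Sigma^{-1}(u,\lambda)^T+\Omega(\ell),\qquad
\Sigma=\begin{pmatrix}1&\nu'(1)\\ \nu'(1)&\nu'(1)+\nu''(1)\end{pmatrix}.
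\]
Fix $\nh\in\Sp$, and let $H^\circ$ be $H$ conditioned on $H(\nh)=0$ and
$\nabla H(\nh)=0$. Given that $\nh$ is critical with values $(u,\lambda)$, the
field has the law $\PP_{u,\lambda}$ of
\begin{equation}\label{eq:plant}
H^\circ+N\mu_{u,\lambda}(\langle\cdot,\nh\rangle),\qquad
\mu_{u,\lambda}(a)=(\nu(a),a\nu'(a))\Sigma^{-1}(u,\lambda)^T .
\end{equation}
Moreover $A(\nh)=\sqrt{\nu''(1)}\,(\ell-G)$, where $G$ is a GOE matrix that
depends only on $H^\circ$. For rotation invariant $f\ge0$, the Kac--Rice formula
(see \cite{AW} and \cite[Section 4.1]{BSZ}) reads
\begin{equation}\label{eq:KR}
\E\sum_{\bs\text{ critical}}f(\bs,H)=c_N\iint
e^{N(\Theta(u,\lambda)-\Omega(\ell))}\,
\E_{u,\lambda}\big[|\det(\ell-G)|f(\nh,H)\big]\,du\,d\lambda,
\end{equation}
where $N^{-C}\le c_N\le N^C$.

\begin{lem}\label{lem:Theta}
If $\theta n(1)<1$, then at $(E_0,\lambda_0)$ we have $\Theta=0$,
$\nabla\Theta=(-y,0)$ and $\partial_\lambda^2\Theta=-1/v$. Furthermore,
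$\mu:=\mu_{E_0,\lambda_0}$ equals $y\nu(a)+\chi a\nu'(a)$, and
\begin{equation}\label{eq:concave}
\Theta(u,\lambda)\le-y(u-E_0)-c(u-E_0)^2-c(\lambda-\lambda_0)^2 .
\end{equation}
Condition M implies Condition S, with the same value of $E_0$.
\end{lem}

\begin{proof}
For any $\theta'\in(0,1/n(1))$ define $\chi',y',E',\lambda'$ by
\eqref{eq:const}. Then $(E',\lambda')^T=\Sigma(y',\chi')^T$, and $\ell=z+1/z$
with $z=\chi'\sqrt{\nu''(1)}<1$. Substitution gives, at $(E',\lambda')$,
\[
\nabla\Theta=(-y',0),\qquad
\Theta=\frac{(1-\theta')^2}{2\theta'}\Big(\Lambda(\theta')-\frac1{\nu'(1)}\Big).
\]
Take $\theta'=\theta$, and use $\det\Sigma=\alpha^2$ and
$\Omega''(z+1/z)=-z^2/(1-z^2)$, to obtain the identities. Since
$\Omega''\le1/2$ and $\Sigma_{22}<2\nu''(1)$, the function $\Theta$ is strongly
concave. This gives \eqref{eq:concave}.

Every point with $\ell>2$ and $\partial_\lambda\Theta=0$ has the form
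$(E',\lambda')$. Under Condition M, by \cite[Theorem 1 and Lemma 16]{BSZ}, the
limiting ground state energy is the first coordinate of such a point at which
also $\Theta=0$. Hence $\theta'=\theta$.
\end{proof}

\begin{lem}\label{lem:transfer}
Assume $\theta n(1)<1$. Let $\mathcal B$ be a rotation invariant property of
$(\bs,H)$ with $\PP_{u,\lambda}(\mathcal B\cap\cR)\le e^{-cN}$ for all
$(u,\lambda)$ near $(E_0,\lambda_0)$, and let $\epsilon>0$. There are
$\eta,c'>0$ such that, with probability at least $1-e^{-c'N}$, every critical
point with $u\ge E_0-\eta$ has $(u,\lambda)$ within $\epsilon$ of
$(E_0,\lambda_0)$ and does not satisfy $\mathcal B$.
\end{lem}

\begin{proof}
On $\cR$ the values $(u,\lambda)$ are bounded. Apply \eqref{eq:KR}, the
Cauchy--Schwarz inequality and Lemma~\ref{lem:GOE}. By \eqref{eq:concave}, for
small $\epsilon$ the expected number of exceptions on $\cR$ is at most
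$e^{N(y\eta+o(1))}(e^{-c\epsilon^2N}+e^{-cN/2})$. Choose $\eta$ small.
\end{proof}

\section{The limiting curve: proof of Theorem \ref{thm:shape}}

The function $n$ is strictly increasing, because $xn'(x)$ is the variance of
$j$ under weights proportional to $\phi_jx^j$. Write \eqref{eq:curve} as
$\Xi(a,Q)=0$, where $\Xi$ is the left side minus the right side. On the curve,
define
\[
s:=1-(1-\theta)\frac{a^2}{Q}=\frac{\theta a^2\phi(Q)}{Q\phi(a)^2}\in(0,1).
\]
There we have
\begin{equation}\label{eq:slope}
\rho=s\,n(Q),\quad \Xi_Q=\frac{1-\rho}{a^2},\quad
\Xi_a=-\frac{2Q(1-s\,n(a))}{a^3},\quad
Q'(a)=\frac{2Q}{a}\cdot\frac{1-s\,n(a)}{1-s\,n(Q)} .
\end{equation}
By Jensen's inequality, $\Xi(a,a^2)<0$ for $a\neq1$. Since $\Xi_Q(1,1)>0$, it
follows that $Q(a)>a^2$ for $a\ne1$, first near $1$ and then everywhere by
continuity. In particular $s\ge\theta$. At any point with $Q(a)=a$ we have
$Q'(a)=2$, so $Q(a)-a$ can cross zero only upward. Therefore
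\begin{equation}\label{eq:order}
a^2<Q(a)<a\quad\text{for }a<1,\qquad Q(a)>a^2>a\quad\text{for }a>1 .
\end{equation}

\subsection{Proof of Part 1}
For $a>1$, \eqref{eq:order} gives $s\,n(a)<s\,n(Q)<1$. By \eqref{eq:slope},
$Q'>2Q/a$. Thus $Q$, $Q/a^2$, $s$ and $\rho$ all increase. If $Q$ has a limit
below $\bar Q$, then $a_+<\infty$, and maximality of the interval forces
$\rho\uparrow1$.

\subsection{Proof of Part 2}
Suppose that $Q$ has no local minimum in $(a_-,1)$. As $Q'(1)=2$, this means
that $Q'\ge0$ there, that is, $s\,n(a)\le1$. Assume $a_->0$, and let
$Q_-=Q(a_-+)\in[a_-^2,a_-]$. By maximality, $s\,n(Q_-)=1$ in the limit. Hence
$n(a_-)\le n(Q_-)$, and so $Q_-=a_-$. By \eqref{eq:slope}, $\Xi$ and its
gradient vanish at $(a_-,a_-)$. But
$\Xi(a,a)=\theta/\psi(a)-\theta/\phi(a)$, so $a_-$ is a multiple zero of
$\phi-\psi$, contrary to assumption. Thus $a_-=0$, and $Q(0+)=0$ by
\eqref{eq:order}.

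The two expressions for $s$ give, for every $j\ge1$,
\begin{equation}\label{eq:sid}
s(1-s)^{j-1}=\theta(1-\theta)^{j-1}\,\frac{\phi(Q)}{Q^j}
\Big(\frac{a^j}{\phi(a)}\Big)^2 .
\end{equation}
Taking $j=d_0$ and letting $a,Q\to0$ yields $\phi_{d_0}\ge\omega(d_0)$. If
$\gamma_2>0$, this reads $\phi'(0)\ge\theta$. On the other hand,
\eqref{eq:obstacle} and the simplicity of the zero at $0$ give
$\phi'(0)<\psi'(0)=\theta$.

\subsection{Proof of Part 3}
Let $q=\sqrt Q\ge a$. Since $x^d/\phi(x)$ increases, \eqref{eq:sid} implies
\[
s(1-s)^{d-1}\le\theta(1-\theta)^{d-1}\phi(q^2)/\phi(q)^2 .
\]
The ratio $\phi(q^2)/\phi(q)^2$ is less than $1/\phi_d$ for $q\ge1$, and less
than $1/\phi_{d_0}$ for $q\le1$. If the relevant coefficient is at least
$\omega(d)$, then $s$ never equals $1/d$, the maximizer of $s(1-s)^{d-1}$. If
also $s(1)=\theta<1/d$, then $s<1/d$ on that side of $a=1$. As $n<d$, both
$s\,n(a)$ and $\rho$ stay away from $1$ while $Q$ is bounded. This proves the
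two sufficient conditions.

Conversely, let $Q\uparrow\infty$. Then $n(Q)\to d$, so $s$ increases to some
$s_\infty\in(\theta,1/d]$, and $a\to\infty$. By \eqref{eq:sid},
$s_\infty(1-s_\infty)^{d-1}=\theta(1-\theta)^{d-1}/\phi_d$, whence
$\phi_d\ge\omega(d)$. \qed

\begin{rem}\label{rem:example}
Let $\nu=(x^p+x^{p+1})/2$ with $p\ge3$. The coefficients of the polynomial
$(1-(1-\theta)x)(\phi-\psi)$ change sign twice, so it has at most two positive
zeros, counted with multiplicity. One is $x=1$. Another lies in $(0,1)$, since
$\int_0^1(\phi-\psi)=0$. Both are therefore simple, and $\phi-\psi$ is first
negative and then positive. This gives \eqref{eq:obstacle} and
$n(1)=\phi'(1)<\psi'(1)=1/\theta$. For $p=3$ we have $\theta\in(1/4,1/3)$, so
$\omega(2)>\phi_2=3/7$ and $\omega(3)>\phi_3=4/7$. As $p\to\infty$, we have
$p\,\theta\log(1/\theta)\to1$. Hence $\omega(p)\le ep\theta\to0$, while both
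coefficients of $\phi$ tend to $1/2$.
\end{rem}

\section{Models on sections: proofs of Theorem \ref{thm:arc} and Corollaries
\ref{cor:fold} and \ref{cor:gibbs}}

For $a>0$ and $a^2<Q<\bar Q$, consider the section
$\mathcal S(a,Q)=\{\bx:\langle\bx,\nh\rangle=a,\ \langle\bx,\bx\rangle=Q\}$.
Set
\[
T=Q-a^2,\quad b=\nu'(Q)-\frac{\nu'(a)^2}{\nu'(1)}>0,\quad k=\sqrt{T/b},\quad
F(a,Q)=\mu(a)+\sqrt{Tb}.
\]
Let $\mathcal T$ be the open region in which
$\tilde\rho:=k^2\nu''(Q)<1$.

\begin{prop}\label{prop:sections}
Let $\mathcal K\subset\mathcal T$ be compact and $\epsilon>0$. For some $c>0$
and all $(u,\lambda)$ close enough to $(E_0,\lambda_0)$, the following holds on
$\cR$, outside an event of $\PP_{u,\lambda}$-probability $e^{-cN}$. For all
$(a,Q)\in\mathcal K$, $H$ has a unique maximizer $\bx(a,Q)$ on
$\mathcal S(a,Q)$, depending smoothly on $(a,Q)$. The two smallest eigenvalues
of minus the Hessian on the section at this point are within $\epsilon$ of
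$(1-\sqrt{\tilde\rho})^2/k$. The function $F_N=H(\bx(\cdot,\cdot))/N$ is within
$\epsilon$ of $F$ in $C^2(\mathcal K)$.
\end{prop}

\begin{proof}
We first treat one section, by the computation of \cite{Fy,BCNS}. For
$\bz\perp\nh$,
\[
H(a\nh+\bz)=N\mu_{u,\lambda}(a)+H^\circ(a\nh)+H^{(a)}(\bz).
\]
Here $H^\circ(a\nh)$ is a centered Gaussian variable of variance $O(N)$. The
field $H^{(a)}$ is centered Gaussian with covariance
$N\xi(\langle\bz,\bz'\rangle)$, where
$\xi(x)=\nu(a^2+x)-\nu(a^2)-x\nu'(a)^2/\nu'(1)$. Note that $\xi'(T)=b$ and
$\xi''(T)=\nu''(Q)$.

At a critical point on the section, write $\nabla H^{(a)}=\lambda'\bz$ and
$\ell'=\lambda'/\sqrt{\nu''(Q)}$. In the Kac--Rice formula, $\lambda'$ has
variance $(k^{-2}+\nu''(Q))/N$, and minus the Hessian is
$\sqrt{\nu''(Q)}(\ell'-G)$. Given $\lambda'$, the variable $H^{(a)}/N$ is
Gaussian and independent of $G$, with mean $b\lambda'/(k^{-2}+\nu''(Q))$ and
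variance $O(1/N)$. The exponential rate of the expected number of critical
points at $\ell'$ is at most
\[
\frac12+\frac12\log\tilde\rho-\frac{\tilde\rho\,\ell'^2}{2(1+\tilde\rho)}+\Omega(\ell').
\]
The ratio $\Omega'(\ell')/\ell'$ equals $1/2$ on $(0,2]$, and equals
$z^2/(1+z^2)$ at $\ell'=z+1/z>2$. So the rate is maximal exactly at
$\ell'=\pm(\tilde\rho^{1/2}+\tilde\rho^{-1/2})$, where it is zero.

Use Lemma~\ref{lem:GOE} and argue as in Lemma~\ref{lem:transfer}. Outside an
exponentially small event, every critical point has $\lambda'$ as close as we
wish to $\pm(1/k+k\nu''(Q))$, and is a non-degenerate local maximum or minimum
according to the sign. At a maximum, $H^{(a)}/N$ is close to $\sqrt{Tb}$, and
the two smallest eigenvalues are close to
$1/k+k\nu''(Q)-2\sqrt{\nu''(Q)}=(1-\sqrt{\tilde\rho})^2/k$. A Morse function on
a sphere of dimension at least two, all of whose critical points are local
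extrema, has exactly one local maximum.

Now take a fine net, independent of $N$, in a compact neighborhood of
$\mathcal K$ in $\mathcal T$. Apply the above at each net point. Then apply
Lemma~\ref{lem:IFT} to $f=N^{-1}H(a\nh+\sqrt{NT}\tau)$, where $\tau$ ranges over
the unit sphere of $\nh^\perp$. Its constants do not depend on $\epsilon$. At a
net point there is only one local maximum, so outside the ball given by that
lemma $f$ is below its maximum by at least $gr_1^2/2$. For parameters near the
net point, the global maximizer therefore lies in this ball, and is the
continued critical point. This proves uniqueness, smoothness and the eigenvalue
estimate. It also shows that $F_N$ is bounded in $C^3$, and as close to $F$ in
the uniform norm as we wish. Interpolation gives closeness in $C^2$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:arc}}
Equation \eqref{eq:curve} says precisely that $k=\kappa$. So for $a\ne1$ the
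curve lies in $\mathcal T$, and on it $\tilde\rho=\rho$ and $F=\se$. We compute
\begin{equation}\label{eq:Fder}
F_Q=\tfrac12\big(1/k+k\nu''(Q)\big),\qquad
F_a=(y+\chi)\nu'(a)+\chi a\nu''(a)-a/k-k\phi(a)\nu''(a).
\end{equation}
Since $\chi(y+\chi)\nu'(1)=1$, on the curve we get
\[
F_a=0,\qquad F_{aQ}=\frac{a(1-\rho)(1-\theta n(a))}{2\kappa T}>0 .
\]
For the inequality, use $n(a)<n(1)$ if $a<1$, and $\theta n(a)<s\,n(Q)$ if
$a>1$.

By Lemmas~\ref{lem:transfer} and \ref{lem:GOE}, we may take $\bs=\nh$, assume
that $\cR$ and the conclusion of Proposition~\ref{prop:sections} hold, and
assume that the two smallest eigenvalues of $A(\nh)$ are close to $\sg(1)>0$.
Fix a small $\delta>0$. Choose for $\mathcal K$ a thin tube around the graph of
$Q$ over $J_\delta=J\setminus(1-\delta,1+\delta)$. In this tube the zero set of
$\partial_aF_N$ is the graph of a function $Q_N$ that is $C^1$-close to $Q$.
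Set $\bx_a=\bx(a,Q_N(a))$.

At $\bx(a,Q)$ we have
$\partial_aF_N=\langle\nh,\nabla H\rangle-\lambda'a$. Thus $\bx(a,Q)\in\Gamma_N$
if and only if $\partial_aF_N=0$. A point of $\Gamma_N$ near $\bx_a$ is critical
on its own section, so by non-degeneracy it is of the form $\bx(a',Q')$. Hence
the arc is open in $\Gamma_N$.

Minus the Hessian on the section is the compression of $A(\bx_a)$ to a
hyperplane. Interlacing gives Part 2. The Schur complement of this positive
block has the sign of
$-\partial_a^2F_N=Q_N'\,\partial_a\partial_QF_N$, which gives Part 3.

It remains to fill the gap at $a=1$. By Lemma~\ref{lem:IFT}, $\nh$ lies on a
path $\bs_q$ of non-degenerate local maxima on $q\Sp$, with bounded normalized
derivatives. The derivative of $\langle\bs_q,\nh\rangle$ at $q=1$ is $1$. So the
path can be parametrized by $a\in[1-\delta_1,1+\delta_1]$, with $\delta_1$
independent of $N$, $\delta$ and $\epsilon$. If $\delta_1$ is small and
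$\delta\le|a-1|\le\delta_1$, the point $\bx_a$ has radius and overlap with $\nh$
close to $1$. By the uniqueness in Lemma~\ref{lem:IFT}, it lies on this path.
The pieces therefore form one smooth arc. For $|a-1|\le\delta$, all the
quantities in Parts 1 and 2 are within $C\delta$ of their values at $a=1$,
where $Q_N=1$ and $Q_N'=Q'=2$. Choose $\delta$ small in terms of $\epsilon$.
\qed

\subsection{Proof of Corollary \ref{cor:fold}}
Choose $a_0<a_f<a_1$ close to $a_f$, so that $Q'<0$ on $[a_0,a_f)$ and $Q'>0$
on $(a_f,a_1]$. Apply Theorem~\ref{thm:arc} with $J=[a_0,1+\delta]$. A path as
in Part 1, run from $r=1$, stays on the arc until it meets an endpoint. Its
parameter $a$ is a continuous injective function of $r$, hence monotone, and
$Q_N'\ge0$ on its range. So $a$ decreases and cannot reach $a_0$, where
$Q_N'<0$. Therefore $r^2\ge\min_JQ_N>(q_--\epsilon)^2$ along the path, which is
a contradiction.

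For Part 2, include in $\mathcal K$ a rectangle that contains the graph of $Q$
over $[a_0,a_1]$ in its interior and on which $F_{aQ}>0$. There $F_a(a,q^2)$ has
the sign of $q^2-Q(a)$. In particular $F(\cdot,q_-^2)$ is strictly decreasing.
For $q$ slightly larger than $q_-$, the function $F(\cdot,q^2)$ has exactly two
critical points $a',a''$ in $[a_0,a_1]$. Both are non-degenerate, and
\[
F(a_0,q^2)>F(a'',q^2)>F(a',q^2)>F(a_1,q^2).
\]
The same holds for $F_N$, with critical points $a_N',a_N''$, which define $\bx'$
and $\bx''$. The path $\bx(a,q^2)$, $a_0\le a\le a_N''$, joins $\bx''$ to a
higher point, and its minimum is $H(\bx')$. No point of $q\Sp$ with
$a_N'\le a\le a_1$ is higher than $\bx''$. So every competing path meets
$\mathcal S(a_N',q^2)$ or $\mathcal S(a_1,q^2)$, and on these sections
$H\le H(\bx')$. \qed

\subsection{Proof of Corollary \ref{cor:gibbs}}
Under Condition M, Theorem~\ref{thm:arc} applies to $\nu_q$ for all $q$ near
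$1$. Let $\mathcal E(q)=\sqrt{\nu(q^2)}\,E_0(\nu_q)$ be the limiting ground
state energy on $q\Sp$. Let $\se_q(q')$ be the limiting energy, at radius $q'$,
of the arc through that ground state. Both functions are smooth near $q=q'=1$.

\begin{lem}\label{lem:curv}
As $q,q'\to1$, we have
$\mathcal E(q')-\se_q(q')=(yv/2+o(1))(q'-q)^2$.
\end{lem}

\begin{proof}
We have $\se_q\le\mathcal E$, with equality at $q$, so the first derivatives
agree there. By \eqref{eq:Fder} and scaling,
\[
\se_1'(q)=q\big(1/\kappa+\kappa\nu''(q^2)\big),\qquad
\mathcal E'(q)=q\big(1/\hat\chi+\hat\chi\nu''(q^2)\big),\qquad
\hat\chi^2=q^2\theta(\nu_q)/\nu'(q^2).
\]
Let $\dot\theta$ be the derivative of $\theta(\nu_q)$ at $q=1$. At $q=1$ the
logarithmic derivatives of $\kappa$ and $\hat\chi$ are $1-n(1)$ and
$1-n(1)+\dot\theta/2\theta$. Differentiating
$\Lambda(\theta(\nu_q))=\nu(q^2)/(q^2\nu'(q^2))$ gives
\[
\frac{\dot\theta}{2\theta}
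=-\frac{\alpha^2(1-\theta)}{\nu'(1)(1-\theta n(1)+\chi^2\alpha^2)},
\qquad\text{so}\qquad
\mathcal E''(1)-\se_1''(1)=-\frac{1-\theta n(1)}{\chi}\cdot
\frac{\dot\theta}{2\theta}=yv .
\]
Taylor's theorem completes the proof.
\end{proof}

The band centers are $q_\star$-critical points of energy
$N(\mathcal E(q_\star)+o(1))$. By \cite[Section 8]{BSZ},
$\beta(1-q_\star)$ tends to
$(\lambda_0-\sqrt{\lambda_0^2-4\nu''(1)})/(4\nu''(1))=\chi/2$. Apply
Theorem~\ref{thm:arc} to $\nu_{q_\star}$, and set
$\Delta_\beta=\mathcal E(1)-\se_{q_\star}(1)$. \qed

\section{The highest paths}

By compactness and scaling, it suffices to prove Theorem~\ref{thm:jumps} when
$\nu$ satisfies Condition M and $I=[e^{t_1},e^{t_2}]$, with $|t_1|,|t_2|<\delta$
for some $\delta=\delta(\nu)>0$. Let $H_t(\bs)=H(e^t\bs)/\sqrt{\nu(e^{2t})}$.
This is the model with mixture $\nu_{e^t}$, and we mark its constants by a
subscript $t$. For a critical point of $H_t$ on $\Sp$, set
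\[
U=N(u-E_{0,t}),\qquad X=\sqrt N(\lambda-\lambda_{0,t}).
\]
We use the scales $w=N^{1/100}$, $W=N^{1/50}$ and $\epsilon_N=N^{-2/5}$. All
estimates below are uniform in $t$, unless $t$ is said to be fixed.

\begin{lem}\label{lem:pairs}
There are $r_0,\eta_0,c>0$ with the following properties.
\begin{enumerate}
\item Let $|t|,|t'|,|r|\le r_0$, and let $(u,\lambda)$ and $(u',\lambda')$ be
within $r_0$ of $(E_0,\lambda_0)$. The expected density of critical points of
$H_t$ with values $(u,\lambda)$ is at most $N^C\exp(-y_tU-cX^2)$. The expected
density of pairs of critical points of $H_t$ and $H_{t'}$, with these values and
overlap $r$, is at most $N^C\exp(-y_tU-y_{t'}U'-cNr^2)$.
\item The expected number of pairs of critical points of $H_0$, with values
within $\eta_0$ of $(E_0,\lambda_0)$ and overlap $r_0/2\le|r|<1$, is at most
$e^{-cN}$.
\end{enumerate}
\end{lem}

\begin{proof}
Part 2 is the estimate in the proof of \cite[Corollary 11]{BSZ}. For small
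$r_0$, $\ell$ and $\ell'$ stay in a compact subset of $(2,\infty)$. The first
bound in Part 1 then follows from \eqref{eq:KR}, \eqref{eq:concave} and
Lemma~\ref{lem:GOE}.

By \cite[Section 4.2]{BSZ}, the pair density is at most
$N^Ce^{N(\Psi-\Omega(\ell)-\Omega(\ell'))}\E|\det M\det M'|$, where $\Psi$ is
the pair complexity. By \cite[Lemma 15]{BSZ}, $M$ is a matrix $\ell-G$ of size
$N-2$, bordered by one row and column of Gaussian entries with bounded means
and variances. The same holds for $M'$. Expand along the border, and use
H\"older's inequality and Lemma~\ref{lem:GOE}. The density is then at most
$N^Ce^{N\Psi}$.

At $r=0$ we have $\Psi=\Theta_t+\Theta_{t'}$ and $\partial_r\Psi=0$, and
$\partial_r^2\Psi$ is continuous in all the variables
\cite[Lemma 21 and its proof]{BSZ}. By Condition M, $\partial_r^2\Psi\le-2c$
near the base point. Now apply \eqref{eq:concave}.
\end{proof}

If $\nu$ is not even, then almost surely no two critical points of positive
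energy are antipodal \cite[Section 12.2]{BSZ}. If $\nu$ is even, an index $i$
below labels an antipodal pair.

\begin{prop}\label{prop:good}
There are $\delta,\eta,g,r_1,c>0$ and a rotation invariant event
$\cG\subset\cR$, with $\PP(\cG^c)\le e^{-cw}$, on which there are finitely many
analytic paths $\bs_i(t)$, $|t|\le\delta$, of local maxima of $H_t$ with the
following properties, for all $t,t'$ and $i\ne j$.
\begin{enumerate}
\item[(G1)] The set $\{H_t\ge N(E_{0,t}-\eta)\}$ is covered by the disjoint
geodesic balls $B_i$ of radius $r_1\sqrt N$ around the $\bs_i(0)$. On $B_i$ the
Hessian of $H_t$ is at most $-g$, and $\bs_i(t)$ lies in the concentric ball of
half the radius.
\item[(G2)] $y_tU_i(t)+cX_i(t)^2\le w$, and
$y_tU_i(t)+y_{t'}U_j(t')+cN\langle\bs_i(t),\bs_j(t')\rangle^2\le w$.
\item[(G3)] $\max_iU_i(t)\ge-w$.
\item[(G4)] If $U_i(t)\ge-W$, the matrix $G$ at $\bs_i(t)$ satisfies
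$|\tr(\ell-G)^{-1}-N\Omega'(\ell)|\le N^{1/10}$ whenever
$|\ell-\lambda_{0,t}/\sqrt{\nu_{e^t}''(1)}|\le N^{-1/3}$.
\end{enumerate}
\end{prop}

\begin{proof}
Let $g=\sg(1)/4$, and take $r_1$ small in Lemma~\ref{lem:IFT}. Let the
$\bs_i(0)$ be the critical points of $H_0$ with $u\ge E_0-2\eta$. If $\eta$ is
small, Lemmas~\ref{lem:transfer}, \ref{lem:pairs} and \ref{lem:GOE} show the
following, outside an exponentially small event. These points have values as
close to $(E_0,\lambda_0)$ as we wish, they satisfy $A\ge2g$, and their
overlaps are at most $r_0/2$ in absolute value. Lemma~\ref{lem:IFT} provides
the paths and the balls.

For small $\eta$ we have $H_0<N(E_0-2\eta)$ on $\partial B_i$. Each component of
$\{H_0\ge N(E_0-2\eta)\}$ contains some $\bs_i(0)$, and so lies in $B_i$. Taking
$\delta$ small gives (G1). It also keeps all values and overlaps along the paths
in the range of Part 1 of Lemma~\ref{lem:pairs}.

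On this event, the quantities in (G2)--(G4) are Lipschitz in $t,t',\ell$, with
constant at most $CN$. So it is enough to prove the three statements, with a
factor of two to spare, on a grid of mesh $N^{-2}$. At a grid point, integrating
the densities in Lemma~\ref{lem:pairs} shows that (G2) fails with probability at
most $N^Ce^{-w/2}$. By \eqref{eq:KR}, Cauchy--Schwarz and Lemma~\ref{lem:GOE},
(G4) fails with probability at most $N^C\exp(CW-cN^{1/5})$.

For (G3), let $Z$ count the critical points of $H_t$ with $0\le U\le1$,
$|X|\le1$ and $A\ge2g$, and set $Z=0$ off $\cR$. By \eqref{eq:KR} and
Lemmas~\ref{lem:reg} and \ref{lem:GOE}, $N^{-C}\le\E Z\le N^C$. Pairs with
$|r|\le r_0$ contribute at most $N^C$ to $\E Z^2$. If $\delta$ is small,
Lemma~\ref{lem:IFT} continues the pairs with $r_0<|r|<1$ injectively to pairs at
$t=0$ of the kind counted in Part 2 of Lemma~\ref{lem:pairs}. Hence
$\E Z^2\le N^C$.

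Let $M_t=\max_\Sp H_t-NE_{0,t}$. The second moment method gives
$\PP(M_t\ge0)\ge N^{-C}$, and the first moment gives
$\PP(M_t>\log^2N)\le e^{-c\log^2N}$. We finish with Ehrhard's inequality
\cite{Eh}, used in the manner of \cite{PV}. Since $M_t$ is a convex function of
the disorder, $\mathsf h(m)=\Phi^{-1}(\PP(M_t\le m))$ is concave, where $\Phi$ is
the standard normal distribution function. We have shown that
$\mathsf h(-1)\le C\sqrt{\log N}$ and $\mathsf h(\log^2N)\ge c\log N$. By
concavity, $\mathsf h(-w/2)\le-cw/\log N$. Thus $\PP(M_t\le-w/2)\le e^{-w}$ for
large $N$.
\end{proof}

By Lemma~\ref{lem:pairs}, at any given $t$ the $U_i(t)$ are almost surely
distinct on $\cG$. Write $U_{(1)}>U_{(2)}>\cdots$ for their ordered values, and
$X_{(k)}$ for the corresponding $X_i(t)$. Since the paths are analytic, the
index $i^*(t)$ of the highest path changes finitely often, and these changes are
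the jumps.

Given $t$, we parametrize Hamiltonians for which $\nh$ is critical for $H_t$ by
triples $(U,X,H^\circ)$, applying \eqref{eq:plant} to $H_t$. Call $H^\circ$
\emph{admissible} if the Hamiltonian lies in $\cG$ for some
$(U,X)\in[-W,W]^2$.

\begin{lem}[The other maxima hardly move]\label{lem:stable}
Let $H\in\cG$, and let $\nh=\bs_i(t)$ have $(U,X)\in[-W,W]^2$. Replace $(U,X)$
by any other point of this square, keeping $H^\circ$. For every $t'$, the new
$H_{t'}$ has exactly one critical point in each $B_j$. These are local maxima,
and they include all critical points with $U\ge-\eta N/2$. Let $j\neq i$. If
$U_j(t')\ge-3W$, then $U_j(t')$ and $X_j(t')$ change by at most $\epsilon_N$,
and the overlap of the maximum with $\nh$ is at most $N^{-1/4}$ in absolute
value. Otherwise $U_j(t')$ remains below $-2W$.
\end{lem}

\begin{proof}
By \eqref{eq:plant}, $H_{t'}$ changes by $W\sqrt Nf(\langle\cdot,\nh\rangle)$,
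where $f(0)=f'(0)=0$ and $|f''|\le C$. The Hessian changes by $o(1)$, so it
remains below $-g/2$ on each ball. Together with (G1), this gives the first
assertions.

Let $r=\langle\bs_j(t'),\nh\rangle$. At $\bs_j(t')$ the perturbation is at most
$CW\sqrt Nr^2$, and its gradient has norm at most $CW|r|$. By strong concavity,
the maximum moves a distance at most $CW|r|$. Its value changes by at most
$CW\sqrt Nr^2$. On $\cR$, the quantity $X$ is a $C$-Lipschitz function of the
point, so it changes by at most $CW|r|$. Finally, (G2) gives
$Nr^2\le C(W+|U_j(t')|)$, and $W^2N^{-1/2}=o(\epsilon_N)$.
\end{proof}

Let $\fm$ be the measure on triples $(U,X,H^\circ)$ given by the right side of
\eqref{eq:KR} for $H_t$, divided by two if $\nu$ is even. For $k=1,2$, let
$\sR_k(U,X)$ be the $k$-th largest value of $U$ among the local maxima of $H_t$
other than $\nh$, or $-W$ if that is larger. Put $\sR_k^0=\sR_k(0,0)$, which is
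a function of $H^\circ$. Let $\fm_k$ be the restriction of $\fm$ to the set
where $H^\circ$ is admissible, $(U,X)\in[-W,W]^2$ and $U>\sR_k(U,X)$.

\begin{lem}[Resampling]\label{lem:resample}
Let $k\in\{1,2\}$, and let $\varphi_{v}$ be the density of $N(0,v)$.
\begin{enumerate}
\item Under $\fm_k$, the conditional density of $(U,X)$ given $H^\circ$ is, on
its support,
\[
(1+O(N^{-1/3}))\,y_te^{-y_t(U-\sR_k^0)}\varphi_{v_t}(X).
\]
The conditional law of $(U-\sR_k^0,X)$ is within $O(N^{-1/3})$ of
$\mathrm{Exp}(y_t)\otimes N(0,v_t)$ in total variation.
\item Up to an error $O(N^{-1/3})$ in total variation, $\fm_k/k$ is the law of
the Hamiltonian seen from a uniformly chosen one of the $k$ highest local maxima
of $H_t$. Also, $\PP(\cG,\,U_{(3)}\ge-5w)=1-O(N^{-1/3})$.
\end{enumerate}
\end{lem}

\begin{proof}
By Lemma~\ref{lem:Theta}, on the square,
$N\Theta_t=-y_tU-X^2/2v_t+O(W^3N^{-1/2})$. The matrix $G$ depends only on
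$H^\circ$. By (G4), $\log\det(\ell-G)-N\Omega(\ell)$ varies over the square by at
most $CN^{1/10}WN^{-1/2}$. So the density in \eqref{eq:KR} is proportional to
$e^{-y_tU}\varphi_{v_t}(X)$, up to a factor $1+O(N^{-1/3})$. By
Lemma~\ref{lem:stable} and (G2), $|\sR_k(U,X)-\sR_k^0|\le2\epsilon_N$ and
$-W\le\sR_k^0\le Cw$. Part 1 follows.

By \eqref{eq:KR}, $\fm_k$ is the intensity of a set of at most $k$ local maxima.
On $\cG\cap\{U_{(k)}>-W\}$ this set consists of the $k$ highest ones, because
(G2) puts their values in the square. By (G3), this proves the first claim of
Part 2 for $k=1$, with $U\ge-w$ outside a mass $e^{-cw}$. In view of Part 1,
$\sR_1^0\ge-2w$ outside a mass $O(N^{-1/3})$. Hence $U_{(2)}\ge-3w$ with
probability $1-O(N^{-1/3})$, which proves the claim for $k=2$. Repeating the
argument with $k=2$ gives $\sR^0_2\ge-4w$, and so $U_{(3)}\ge-5w$, with the same
error.
\end{proof}

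\begin{prop}\label{prop:two}
We have $\PP(U_{(2)}-U_{(3)}\le N^{-1/4})=O(N^{-1/4})$. For fixed $t\ne t'$, the
triples $(U_{(1)}-U_{(2)},X_{(1)},X_{(2)})$ at $t$ and at $t'$ converge in law
to independent triples. The limit at $t$ has law
$\mathrm{Exp}(y_t)\otimes N(0,v_t)\otimes N(0,v_t)$.
\end{prop}

\begin{proof}
Let $\mathsf a,\mathsf b$ be the two highest paths at $t$, in random order, and
set $Y_i=(U_i(t)-U_{(3)}(t),X_i(t))$. Define $Y'_{\mathsf a'},Y'_{\mathsf b'}$ in
the same way at $t'$. View the Hamiltonian from $\bs_{\mathsf a}(t)$. By
Lemma~\ref{lem:resample}, up to an error $2\epsilon_N$ and an event of
probability $O(N^{-1/3})$, the vector $Y_{\mathsf a}$ has law
$\mathrm{Exp}(y_t)\otimes N(0,v_t)$ and is independent of $H^\circ$. By symmetry
$Y_{\mathsf b}$ has the same law, and the first claim follows.

By Theorem~\ref{thm:arc} and Lemma~\ref{lem:curv}, if $\delta$ is small then
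$U_{\mathsf a}(t')\le-c(t,t')N$ with probability tending to one. Resampling
changes this value by at most $CW\sqrt N$, so the path $\mathsf a$ plays no role
at $t'$. At both radii, the second and third values are at least $-5w$ and
differ by more than $N^{-1/4}$, with probability tending to one. By
Lemma~\ref{lem:stable}, both $Y_{\mathsf b}$ and the unordered pair
$\{Y'_{\mathsf a'},Y'_{\mathsf b'}\}$ are then within $o(1)$ of their values at
$(U,X)=(0,0)$. Those values are functions of $H^\circ$.

Thus $Y_{\mathsf a}$ is asymptotically independent of the other three vectors.
By symmetry this is true of each of the four, so they are independent in the
limit. The absolute difference of two independent $\mathrm{Exp}(y_t)$ variables
is again $\mathrm{Exp}(y_t)$.
\end{proof}

\section{Counting the jumps: proof of Theorem \ref{thm:jumps}}

Write $K=K_N(I)$ and $\mathsf k=\int_{t_1}^{t_2}y_t\sqrt{v_t/\pi}\,dt$. We show
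that $K/\sqrt N\ge\mathsf k-o(1)$ in probability, and that
$\E[K\mathbf 1_\cG]/\sqrt N\le\mathsf k+o(1)$. Since $K\geq 0$, the two bounds
together imply the theorem.

On $\cG$, the function $H(e^t\bs_i(t))$ has derivative
$N\sqrt{\nu(e^{2t})}\,\lambda_i(t)$, and its second derivative is $O(N)$. So for
$h>0$, the difference $U_j(t+h)-U_i(t+h)$ has the sign of
\begin{equation}\label{eq:cross}
U_j(t)-U_i(t)+h\sqrt N\big(X_j(t)-X_i(t)\big)+O(Nh^2).
\end{equation}

\subsection{The lower bound}
Fix $\zeta>0$ and let $h=\zeta/\sqrt N$. Let $\mathcal J_t$ be the intersection
of $\cG$ with
\[
\{U_{(1)}(t)-U_{(2)}(t)<\zeta(X_{(2)}(t)-X_{(1)}(t))-C\zeta^2\}.
\]
For large $C$, \eqref{eq:cross} shows that on $\mathcal J_t$ there is a jump in
$[t,t+h]$. Each jump belongs to $[t,t+h]$ for a set of $t$ of measure $h$, so
\[
\frac{K}{\sqrt N}\ge\frac1\zeta\int_{t_1}^{t_2-h}\mathbf 1_{\mathcal J_t}\,dt .
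\]
By Proposition~\ref{prop:two}, $\PP(\mathcal J_t)$ converges to some
$p_t(\zeta)$, and $\PP(\mathcal J_t\cap\mathcal J_{t'})\to p_t(\zeta)p_{t'}(\zeta)$
for $t\ne t'$. By dominated convergence, the integral tends to
$\int p_t(\zeta)\,dt$ in $L^2$. Let $\mathcal N,\mathcal N'$ be independent
$N(0,v_t)$ variables. As $\zeta\to0$, boundedly in $t$,
\[
p_t(\zeta)/\zeta\longrightarrow y_t\,\E(\mathcal N'-\mathcal N)_+=y_t\sqrt{v_t/\pi}.
\]
This proves the lower bound.

\subsection{The upper bound}
To account for jumps that are arbitrarily close to one another, we let $h\to0$
with $N$ fixed. By Fatou's lemma,
\begin{equation}\label{eq:fatou}
\E[K\mathbf 1_\cG]\le\liminf_{h\to0}\frac1h\int_{t_1}^{t_2}
\PP\big(\cG,\ i^*(t+h)\ne i^*(t)\big)\,dt .
\end{equation}
The probability on the right equals the $\fm_1$-mass of the same event. Take
$h\le N^{-2}$. By \eqref{eq:cross}, on this event some other path $j$ satisfies
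\[
0<U-U_j(t)\le h\sqrt N\big(X_j(t)-X+C\sqrt Nh\big)\le C/N .
\]
In particular $\sR_1^0\ge-2w$, by (G3). For such $H^\circ$, consider the
Hamiltonian with $(U,X)=(0,0)$, and its local maxima other than $\nh$ whose value
is within $N^{-1/3}$ of $\sR_1^0$. Let $X^*$ be the largest of their $X$-values.
For all other $H^\circ$, put $X^*=0$. Then $X^*$ is a function of $H^\circ$, and
$|X^*|\le W$ by (G2). By Lemma~\ref{lem:stable}, our event implies
\begin{equation}\label{eq:thin}
0<U-\sR_1(U,X)\le h\sqrt N\,(X^*-X+3\epsilon_N).
\end{equation}

When $\sR_1^0\ge-2w$, Lemma~\ref{lem:stable} also shows that $\sR_1(U,X)$ is the
maximum of $H_t-NE_{0,t}$ over the slab $|\langle\bs,\nh\rangle|\le N^{-1/4}$. By
\eqref{eq:plant}, it is therefore Lipschitz in $U$ with constant $CN^{-1/2}$. So
for each $X$, the set of $U$ satisfying \eqref{eq:thin} has Lebesgue measure at
most $(1+o(1))h\sqrt N(X^*-X+3\epsilon_N)_+$. This set lies within $o(1)$ of
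$\sR_1^0$. By Part 1 of Lemma~\ref{lem:resample}, uniformly in $t$ and
$h\le N^{-2}$,
\[
\PP\big(\cG,\ i^*(t+h)\ne i^*(t)\big)\le h\sqrt N\,(y_t+o(1))\,b_N(t),\qquad
b_N(t):=\int\E_{\mathcal N}(X^*-\mathcal N+3\epsilon_N)_+\,d\fm_1 .
\]

By Proposition~\ref{prop:two}, $X^*=X_{(2)}+O(\epsilon_N)$ outside an
$\fm_1$-mass $O(N^{-1/4})$. The variable $X_{(2)}$ is one of $X_{\mathsf a}$ and
$X_{\mathsf b}$, each of which is within $O(N^{-1/3})$ of $N(0,v_t)$ in total
variation. Since $|X^*|\le W$ and $W^2N^{-1/4}\to0$, the integral
$\int(X^*)^2\,d\fm_1$ is bounded uniformly in $t$ and $N$. Hence $b_N$ is
bounded, and by Proposition~\ref{prop:two},
$b_N(t)\to\E(\mathcal N'-\mathcal N)_+=\sqrt{v_t/\pi}$ for each $t$. Inserting
this in \eqref{eq:fatou} gives the upper bound. \qed

\appendix
\section{Auxiliary results}

Fix $Q_1\in(1,\bar Q)$ larger than every squared radius in use. Let $\cR$ be the
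event that $\|\nabla^kH(\bx)\|_{\rm op}\le CN^{1-k/2}$ for all $0\le k\le5$ and
$|\bx|^2\le NQ_1$.

\begin{lem}\label{lem:reg}
If $C$ is large, then $\PP(\cR)\ge1-e^{-cN}$. The same holds under
$\PP_{u,\lambda}$, for $(u,\lambda)$ in a given bounded set.
\end{lem}

\begin{proof}
The first claim is \cite[Corollary 58]{BSZ} after rescaling. The event is convex
and symmetric, so Anderson's inequality transfers the bound to $H^\circ$. The
mean in \eqref{eq:plant} is absorbed by increasing $C$.
\end{proof}

The next lemma is the implicit function theorem, with constants that do not
depend on the dimension.

\begin{lem}\label{lem:IFT}
Let $f(\mathsf p,\tau)$ be analytic in a finite dimensional parameter
$\mathsf p$ and a point $\tau$ of a unit sphere, with derivatives up to order
five bounded by $C$. Suppose that $\tau_0$ is critical for
$f(\mathsf p_0,\cdot)$, with Hessian at most $-2g$. For every sufficiently small
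$r_1>0$ there are $\delta,C'>0$ such that the following holds for
$|\mathsf p-\mathsf p_0|\le\delta$. On the ball $B(\tau_0,r_1)$, the function
$f(\mathsf p,\cdot)$ has Hessian at most $-g$, and it has a unique critical
point $\tau(\mathsf p)$. This point lies in $B(\tau_0,r_1/2)$ and is analytic in
$\mathsf p$, with derivatives up to order three bounded by $C'$. The constants
depend only on $C$, $g$ and $r_1$.
\end{lem}

\begin{lem}\label{lem:GOE}
Let $G$ be a GOE matrix of size $N-1$ or $N-2$, with off-diagonal variance
$1/N$.
\begin{enumerate}
\item For $\epsilon>0$, the two largest eigenvalues are within $\epsilon$ of $2$
with probability at least $1-e^{-cN}$. Locally uniformly in $\ell\in\mathbb R$,
$\E\det(\ell-G)^2\le e^{2N\Omega(\ell)+o(N)}$.
\item Let $\ell$ range over a compact subset of $(2,\infty)$. For fixed $m$, the
$m$-th moments of $|\det(\ell-G)|$ and of the norm of the adjugate of $\ell-G$
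are at most $Ce^{mN\Omega(\ell)}$. With probability at least $1/2$,
$\det(\ell-G)\ge ce^{N\Omega(\ell)}$. With probability at least
$1-e^{-cN^{1/5}}$, $|\tr(\ell-G)^{-1}-N\Omega'(\ell)|\le N^{1/10}/2$.
\end{enumerate}
\end{lem}

\begin{proof}
The eigenvalue bound is standard \cite{AGZ}. Let $f$ be smooth with bounded
derivatives. By Gaussian concentration, $\tr f(G)$ is sub-Gaussian about its
mean, with a constant independent of $N$ \cite{AGZ}. This mean differs by $O(1)$
from $N$ times the semicircle integral of $f$ \cite{PS}.

For Part 1, take $f(x)=\frac12\log((\ell-x)^2+\epsilon^2)$ and let
$\epsilon\to0$. For the determinant and the adjugate in Part 2, take $f$ bounded
below, with $f\ge\log|\ell-x|$ everywhere and equality near $[-2,2]$. For the
trace, take $f=(\ell-x)^{-1}$ near $[-2,2]$. The spectrum lies in any given
neighborhood of $[-2,2]$ outside an exponentially small event.
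\end{proof}

\end{document}
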